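\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Geodesic Gaussian Kernels: One Bandwidth Forces Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feragen, Lauze and Hauberg proved that a geodesic metric space is flat if its Gaussian kernel is positive definite at every bandwidth. We prove that a single bandwidth suffices: the space is then a convex subset of a Hilbert space. No smoothness, completeness, symmetry or finite dimension is assumed. The conclusion persists when the Gaussian is replaced by any non-periodic even entire function of the distance. Allowing periodic functions as well, we show that the complete Riemannian manifolds with a non-constant positive definite kernel of this form are exactly the Euclidean spaces and the compact rank one symmetric spaces. In contrast, for every $0<q<2$ the kernel $\exp(-\lambda d^q)$ is positive definite on hyperbolic $3$-space once $\lambda$ is large.
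\end{abstract}

\section{Introduction}

Shapes, covariance matrices, subspaces and trees are commonly modeled as points of a nonlinear metric space $(X,d)$. The simplest candidates for kernels on such data are the geodesic exponential kernels
\begin{equation}\label{eq:exp}
k(x,y)=\exp\big(-\lambda\, d(x,y)^q\big),\qquad \lambda,q>0,
\end{equation}
among which $q=2$ is the \emph{geodesic Gaussian kernel}. To serve in a kernel method or as a covariance, $k$ has to be positive definite (PD).

Feragen, Lauze and Hauberg~\cite{flh} showed that if the Gaussian kernel on a geodesic space is PD for \emph{all} $\lambda>0$, then the space is flat. This leaves room for a curved space on which \emph{some} values of $\lambda$ work. Whether such a space exists is recorded as an open problem in~\cite{symmetric,sli}; see also~\cite{open}. All bandwidths have been excluded for spaces containing an isometric circle~\cite{circle}, for closed manifolds that are not simply connected~\cite{sli}, and for non-Euclidean symmetric spaces apart from some low-dimensional cases, which were examined numerically~\cite{symmetric}.

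We solve the problem for all geodesic spaces, and show that the obstruction applies to a much larger class of kernels. Table~\ref{tab:overview} gives an overview.
\begin{itemize}
\item If the Gaussian kernel is PD for \emph{one} $\lambda>0$, the geodesic space is a convex subset of a Hilbert space (Theorem~\ref{thm:gauss}).
\item The same holds for every kernel $\psi(d)$ with $\psi$ even, entire and not periodic (Theorem~\ref{thm:entire}).
\item Among complete Riemannian manifolds, periodic $\psi$ add exactly the spheres and projective spaces. A local version needs positive definiteness only on an open set (Theorem~\ref{thm:riem}).
\item No exponent $q<2$ has the rigidity of $q=2$ (Theorem~\ref{thm:q}).
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\textbf{Kernel} & \textbf{Geodesic spaces} & \textbf{Complete manifolds, $\dim\ge2$}\\ \hline
Gaussian, one $\lambda$ & Iff convex in a Hilbert space & Iff Euclidean\\
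Entire, not periodic & Only if convex in a Hilbert space & Only if Euclidean\\
Entire, periodic & Only if Lemma~\ref{lem:cos} holds & Only if compact rank one symmetric\\
\eqref{eq:exp} with $q<2$, one $\lambda$ & Curved examples exist & Curved examples exist
\end{tabular}
\caption{Where can a single kernel of the given type be PD?}
\label{tab:overview}
\end{table}

\textbf{Outline.} Sec.~\ref{sec:main} presents the theorems and the idea behind them, and Sec.~\ref{sec:proofs} proves them. Sec.~\ref{sec:related} treats specific data spaces and earlier work. Sec.~\ref{sec:samples} draws a consequence for random samples, and Sec.~\ref{sec:discussion} lists what remains open.

\section{Main results and their consequences}\label{sec:main}

By a \emph{geodesic} in $(X,d)$ we mean a distance-preserving map $\gamma\colon[0,L]\to X$ with $L>0$. The space is \emph{geodesic} if any two distinct points are the endpoints of one. It is a \emph{length space} if $d(x,y)$ is always the infimum of the lengths of paths from $x$ to $y$. A symmetric kernel $k$ is \emph{PD} if all its Gram matrices $(k(x_i,x_j))_{i,j}$ are positive semidefinite. Riemannian manifolds are smooth, connected and without boundary, and $d$ is their Riemannian distance.

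\subsection{Main results}

Our first theorem says that \textbf{no choice of bandwidth makes the Gaussian kernel PD on a curved geodesic space}.

\begin{thm}\label{thm:gauss}
For a geodesic metric space $(X,d)$ the following are equivalent:
\begin{itemize}
\item[i)] $\exp(-\lambda d^2)$ is PD for some $\lambda>0$;
\item[ii)] $\exp(-\lambda d^2)$ is PD for all $\lambda>0$;
\item[iii)] $X$ is isometric to a convex subset of a real Hilbert space.
\end{itemize}
\end{thm}

Under iii), every geodesic triangle is a Euclidean triangle. So the conclusion of~\cite[Theorem~1]{flh} already follows from i). Very little about the Gaussian function is needed for this.

\begin{defn}
An \emph{entire profile} is a non-constant even entire function $\psi\colon\C\to\C$ that is real on $\R$. It is \emph{periodic} if it has a nonzero real period. We write $\psi(d)$ for the kernel $(x,y)\mapsto\psi(d(x,y))$.
\end{defn}

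Non-periodic examples include $e^{-\lambda r^2}$, finite mixtures of Gaussians, $e^{-\lambda r^2}\cos(br)$, $\sin(r)/r$ and the Bessel function $J_0(r)$.

\begin{thm}\label{thm:entire}
Let $\psi$ be a non-periodic entire profile. If $\psi(d)$ is PD on a length space $X$, then $X$ embeds isometrically in a real Hilbert space. If $X$ is geodesic, the image is convex.
\end{thm}

\textbf{Why one bandwidth suffices.} Take the kernel $e^{-d^2/2}$ and let $r(t)=d(p,\gamma(t))$ for a point $p$ and a geodesic $\gamma$. The feature map sends $\gamma$ to an entire curve in a Hilbert space, so $e^{-r^2/2}$ is an entire function of $t$. The key step is to project this curve onto the span of the directions issuing from $p$. The squared norm of the projection is $r^2e^{-r^2}$, which is therefore entire as well. Hence $r^2$ is meromorphic. It has no poles, since $e^{-r^2/2}$ is entire, and a growth bound makes it a quadratic polynomial. This leads to the Euclidean law of cosines.

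Periodic profiles behave differently, as the PD kernel $\cos d$ on the unit sphere shows. On manifolds we can \textbf{identify all the exceptions}. The \emph{compact rank one symmetric spaces} are the spheres, the real, complex and quaternionic projective spaces and the Cayley plane, with their standard metrics up to scale.

\begin{thm}\label{thm:riem}
Let $M$ be a Riemannian manifold of dimension $n\ge2$, and let $\psi$ be an entire profile.
\begin{itemize}
\item[i)] Suppose $\psi(d)$ is PD on an open set $U\subset M$. If $\psi$ is not periodic, the curvature vanishes on $U$. If $\psi$ is periodic, every point of $U$ has a neighborhood isometric to an open subset of a compact rank one symmetric space.
\item[ii)] Suppose $M$ is complete and $\psi(d)$ is PD on $M$. Then $M$ is isometric to $\R^n$ if $\psi$ is not periodic, and to a compact rank one symmetric space if $\psi$ is periodic.
\item[iii)] Conversely, each of the spaces in ii) carries a PD kernel with an entire profile.
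\end{itemize}
\end{thm}

In dimension one the complete manifolds are the line and the circles, which also carry such kernels. Part i) shows that confining the data to a small region does not help: the Gaussian kernel fails at every bandwidth on every neighborhood of a point of nonzero curvature.

Finally, \textbf{the exponent $2$ is critical} in the family~\eqref{eq:exp}.

\begin{thm}\label{thm:q}
For every $0<q<2$ there is $\lambda_q>0$ such that $\exp(-\lambda d^q)$ is PD on hyperbolic space $\mathbb{H}^3$, and hence on $\mathbb{H}^2$, for all $\lambda\ge\lambda_q$.
\end{thm}

For $q\le1$ this is classical and holds for all $\lambda>0$~\cite{faraut,schoenberg}. For $1<q<2$ some values of $\lambda$ must fail~\cite[Theorem~4.1]{istas}, so in this range ``one bandwidth'' and ``all bandwidths'' are different conditions.

\section{Proofs of main results}\label{sec:proofs}

In Secs.~\ref{sec:kernels}--\ref{sec:cont}, $X$ is a geodesic space with at least two points, and $\psi$ is an entire profile such that $\psi(d)$ is PD.

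\subsection{Kernels}\label{sec:kernels}

Fix a real Hilbert space $H$ and a feature map $\phi\colon X\to H$ with $\ip{\phi(x)}{\phi(y)}=\psi(d(x,y))$. It is continuous, because $\|\phi(x)-\phi(y)\|^2=2\psi(0)-2\psi(d(x,y))$. We extend $\ip\cdot\cdot$ \emph{bilinearly} to the complexification $H_\C$. Thus $\|v\|^2=\ip v{\bar v}$ and $|\ip vw|\le\|v\|\|w\|$.

\begin{lem}\label{lem:ext}
For each geodesic $\gamma$, the curve $\phi\circ\gamma$ extends uniquely to an entire map $\Phi_\gamma\colon\C\to H_\C$. For $z,w\in\C$ and $t\in\R$,
\begin{equation}\label{eq:helix}
\ip{\Phi_\gamma(z)}{\Phi_\gamma(w)}=\psi(z-w),\qquad
\|\Phi_\gamma(z)\|^2=\psi(2i\im z),\qquad
\|\Phi_\gamma^{(j)}(t)\|^2=(-1)^j\psi^{(2j)}(0).
\end{equation}
Moreover $\psi(0)>0$ and $m:=-\psi''(0)>0$.
\end{lem}

\begin{proof}
The curve $c=\phi\circ\gamma$ has the smooth Gram kernel $K(s,t)=\ip{c(s)}{c(t)}=\psi(s-t)$. The inner product of two difference quotients of $c$ at $t$ tends to $\partial_1\partial_2K(t,t)$ as both increments tend to $0$. The quotients are therefore Cauchy, so $c'$ exists, and its Gram kernel is $\partial_1\partial_2K$. By induction $c$ is smooth on $[0,L]$, with $\|c^{(j)}(t)\|^2=(-1)^j\psi^{(2j)}(0)$.

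Cauchy's estimates and $(2j)!\le4^j(j!)^2$ give $\|c^{(j)}(t)\|/j!\le C_R(2/R)^j$ for every $R>0$. So the Taylor series of $c$ at $0$ converges on $\C$ and represents $c$ on $[0,L]$. Call its sum $\Phi_\gamma$. The first formula in~\eqref{eq:helix} follows from the identity theorem. The other two follow from the first, since $\overline{\Phi_\gamma(z)}=\Phi_\gamma(\bar z)$. Finally $\psi(0)=\|c\|^2$ and $m=\|c'\|^2$. If either vanished, $c$ would be constant, and so would $\psi$.
\end{proof}

We call $u_\gamma=\Phi_\gamma'(0)\in H$ the \emph{direction} of $\gamma$. It satisfies $\|u_\gamma\|^2=m$.

\subsection{First variation}

For $p\in X$, let $P_p$ be the orthogonal projection of $H$ onto the closed span of the directions of all geodesics starting at $p$. On a manifold, the next lemma amounts to the first variation formula for distance. Here the necessary regularity has to be derived from the kernel.

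\begin{lem}\label{lem:var}
If the geodesics $\sigma$ and $\gamma$ start at $p$, then
\begin{equation}\label{eq:var}
m\ip{u_\sigma}{\Phi_\gamma(z)}=-\psi'(z)\ip{u_\sigma}{u_\gamma}\qquad(z\in\C).
\end{equation}
Consequently, for all $x\in X$,
\begin{equation}\label{eq:proj}
m\,\|P_p\phi(x)\|^2=\psi'(d(p,x))^2.
\end{equation}
\end{lem}

\begin{proof}
Both statements are unchanged by multiplying the kernel by a positive constant and by changing the unit of length. So assume $\psi(0)=m=1$. Then $\psi(r)=1-r^2/2+\cdots$ is a power series in $r^2$. Hence there are $\varepsilon>0$ and a real analytic function $h$ near $1$, with $h'(1)=-2$, such that $h(\psi(r))=r^2$ for $|r|\le\varepsilon$.

\emph{Step 1: local convexity.} Let a geodesic $\eta$ stay within distance $\varepsilon$ of a point $y$. Then $d(y,\eta(t))^2=h(f(t))$ with $f(t)=\ip{\phi(y)}{\Phi_\eta(t)}$. The vector $v=\phi(y)-\Phi_\eta(t)$ has norm $O(\varepsilon)$, and~\eqref{eq:helix} gives
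\[
f=1+\ip v{\Phi_\eta},\qquad f'=\ip v{\Phi_\eta'},\qquad f''=-1+\ip v{\Phi_\eta''}.
\]
Thus $(h\circ f)''=2+O(\varepsilon)$, with constants depending only on $\psi$. Fix $\varepsilon$ so small that $(h\circ f)''\ge1$. If $\eta$ has endpoints $y_0,y_1$ and midpoint $w$, it follows that
\begin{equation}\label{eq:convex}
d(y,w)^2\le\tfrac12d(y,y_0)^2+\tfrac12d(y,y_1)^2-\tfrac18d(y_0,y_1)^2.
\end{equation}

\emph{Step 2: an inequality.} Let the geodesics $\alpha,\beta$ start at the same point, and let $x=\beta(r)$ with $0<r<\varepsilon$. The function $E(s,t)=h(\ip{\Phi_\alpha(s)}{\Phi_\beta(t)})$ is analytic near $\{0\}\times[0,r]$. It equals $d(\alpha(s),\beta(t))^2$ for $0\le t\le r$ and small $s\ge0$. By the chain rule, $E_s(0,0)=0$ and $E_{st}(0,0)=-2\ip{u_\alpha}{u_\beta}$. For $0<t<r$ the triangle inequality gives
\[
d(\alpha(s),x)-r\le d(\alpha(s),\beta(t))-t.
\]
Divide by $s$ and let $s\downarrow0$. The right side tends to $E_s(0,t)/(2t)$. Letting $t\downarrow0$ yields
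\begin{equation}\label{eq:ineq}
\frac{d}{ds}\Big|_{s=0^+}d(\alpha(s),x)\le-\ip{u_\alpha}{u_\beta}.
\end{equation}

\emph{Step 3: equality.} Let $\sigma,\gamma$ start at $p$, and let $x=\gamma(r)$ with $0<r<\varepsilon/3$. As in Step~2, $\rho(s)=d(\sigma(s),x)$ is smooth for small $s\ge0$. For small $s>0$, choose a geodesic $\gamma_s$ from $\sigma(s)$ to $x$. The two parts of $\sigma$ that leave $\sigma(s)$ have directions $\pm\Phi_\sigma'(s)$. Applying~\eqref{eq:ineq} to both gives
\begin{equation}\label{eq:interior}
\rho'(s)=-\ip{\Phi_\sigma'(s)}{u_{\gamma_s}}.
\end{equation}

We claim that $u_{\gamma_s}\to u_\gamma$ as $s\downarrow0$. Fix $0<t<r$, take $s<\min(t,r-t)$, and put $y_0=\gamma(t)$, $y_1=\gamma_s(t)$ and $\delta=d(y_0,y_1)$. For $i=0,1$ we have
\[
d(p,y_i)\le t+s<r,\qquad d(x,y_i)\le r-t+s<r.
\]
If $\delta>0$, a geodesic from $y_0$ to $y_1$ therefore stays within $3r<\varepsilon$ of both $p$ and $x$. Let $w$ be its midpoint. Taking $y=x$ in~\eqref{eq:convex} gives $d(x,w)\le r-t+s$, so $d(p,w)\ge t-s$. Taking $y=p$ then gives $(t-s)^2\le(t+s)^2-\delta^2/8$. Hence $\delta^2\le32ts$, and $\gamma_s(t)\to\gamma(t)$ as $s\downarrow0$. By Taylor's formula and~\eqref{eq:helix},
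\[
\|u_{\gamma_s}-u_\gamma\|\le\frac{\|\phi(\gamma_s(t))-\phi(\gamma(t))\|+\|\phi(\sigma(s))-\phi(p)\|}{t}+t\sqrt{\psi^{(4)}(0)}.
\]
The claim follows on letting first $s$ and then $t$ tend to $0$. Now~\eqref{eq:interior} gives $\rho'(0)=-\ip{u_\sigma}{u_\gamma}$.

\emph{Step 4: conclusion.} Differentiate $\ip{\Phi_\sigma(s)}{\Phi_\gamma(r)}=\psi(\rho(s))$ at $s=0$. This proves~\eqref{eq:var} for small $z=r>0$, and hence for all $z$, since both sides are entire. If $\gamma$ runs from $p$ to $x$, then~\eqref{eq:var} says that $\phi(x)+\psi'(d(p,x))u_\gamma$ is orthogonal to every direction at $p$. So $P_p\phi(x)=-\psi'(d(p,x))u_\gamma$, which gives~\eqref{eq:proj}. The case $x=p$ follows from~\eqref{eq:var} with $z=0$.
\end{proof}

\subsection{Analytic continuation of distance}\label{sec:cont}

By~\eqref{eq:helix}, $|\psi(z)|^2\le\psi(0)\psi(2i\im z)$, so $\psi$ is bounded on horizontal strips. A non-real period would make it bounded on $\C$, and hence constant. Its group of periods $\Gamma$ is thus a discrete subgroup of $\R$. In the periodic case we choose the unit of length so that $\Gamma=2\pi\Z$. Put
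\[
\chi(z)=z^2\quad\text{if }\Gamma=\{0\},\qquad\qquad\chi(z)=\cos z\quad\text{if }\Gamma=2\pi\Z.
\]
Since $\psi$ is even, in both cases $\psi=G\circ\chi$ for a non-constant entire function $G$.

\begin{lem}\label{lem:cont}
For every $p\in X$ and every geodesic $\gamma\colon[0,L]\to X$, the function $\chi(d(p,\gamma(t)))$ extends to a $\Gamma$-periodic entire function $D$ with $G(D(z))=\ip{\phi(p)}{\Phi_\gamma(z)}$.
\end{lem}

\begin{proof}
Put $r(t)=d(p,\gamma(t))$. Extend $P_p$ linearly to $H_\C$, and consider the entire functions
\[
f(z)=\ip{\phi(p)}{\Phi_\gamma(z)},\qquad g(z)=m\ip{P_p\Phi_\gamma(z)}{P_p\Phi_\gamma(z)}.
\]
On $[0,L]$ we have $f=\psi(r)$ and, by~\eqref{eq:proj}, $g=\psi'(r)^2$. If $r$ is constant, take $D$ constant. Otherwise the values of $r$ fill an interval, so $f$ is not constant and the zero set $Z$ of $g$ is closed and discrete.

Call a holomorphic germ $\rho$ at a point of $\C\setminus Z$ a \emph{solution} if
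\[
\psi(\rho)=f\qquad\text{and}\qquad\psi'(\rho)^2=g.
\]
A solution is non-constant and satisfies $(\rho')^2=(f')^2/g$. We make three observations.
\begin{itemize}
\item[a)] Near each $t\in(0,L)\setminus Z$, the function $r$ is the restriction of a solution. Indeed $\psi'(r(t))\ne0$, and by continuity $r=\psi^{-1}\circ f$ near $t$ for a local inverse $\psi^{-1}$.
\item[b)] A solution extends to any disc in $\C\setminus Z$ containing its base point. To see this, take the branch of $\sqrt g$ on the disc that agrees with $\psi'(\rho)$, and integrate $\rho'=f'/\sqrt g$. The two equations persist by the identity theorem.
\item[c)] Two solutions at the same point satisfy $\chi(\rho_1)=\chi(\rho_2)$. Indeed $(\rho_1')^2=(\rho_2')^2$ gives $\rho_2=\pm\rho_1+c$ for a constant $c$. Then $\psi(\pm\rho_1+c)=f=\psi(\pm\rho_1)$. Since $\rho_1$ is an open map, $c\in\Gamma$.
\end{itemize}
The set $\C\setminus Z$ is connected, so by a) and b) there is a solution at each of its points. By c), the formula $D=\chi(\rho)$ defines a single-valued holomorphic function on $\C\setminus Z$, and $G\circ D=f$.

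Let $z_0\in Z$, and suppose $|f|\le C$ near $z_0$. On a punctured neighborhood of $z_0$, the function $D$ then avoids the open set $\{|G|>C\}$, which is unbounded by Liouville's theorem. This rules out a pole. By the Casorati--Weierstrass theorem it also rules out an essential singularity. So $D$ is entire, and $D=\chi(r)$ on $[0,L]$ by a) and continuity.

For $c\in\Gamma$ and real $t$ we have $\|\Phi_\gamma(t+c)-\Phi_\gamma(t)\|^2=2\psi(0)-2\psi(c)=0$. Hence $f$ and $g$ are $\Gamma$-periodic. Translation by $c$ therefore takes solutions to solutions, and $D$ is $\Gamma$-periodic.
\end{proof}

It remains to bound the growth of $D$. For an entire function $F$, write $\MM_F(R)=\max_{|z|\le R}|F(z)|$. This is strictly increasing in $R$ unless $F$ is constant.

\begin{thm}[P\'olya~\cite{polya}]
There is an absolute constant $c>0$ such that $\MM_{F_1\circ F_2}(R)\ge\MM_{F_1}\big(c\,\MM_{F_2}(R/2)\big)$ for all $R>0$ and all entire functions $F_1,F_2$ with $F_2(0)=0$.
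\end{thm}

Let $D$ be any entire function, put $a=D(0)$, and apply this to $F_1=G(\cdot+a)$ and $F_2=D-a$. We have $\MM_{F_1}(T)\ge\MM_G(T-|a|)$ for $T\ge|a|$, and $\MM_G$ is strictly increasing. So for any function $B\ge0$,
\begin{equation}\label{eq:polya}
\MM_{G\circ D}(R)\le\MM_G(B(R))\ \text{ for all }R\quad\Longrightarrow\quad\MM_D(R)=O\big(1+B(2R)\big).
\end{equation}
The hypothesis will be supplied by~\eqref{eq:helix} and the Cauchy--Schwarz inequality. For any geodesics $\sigma,\gamma$, they give
\begin{equation}\label{eq:growth}
|\ip{\Phi_\sigma(z)}{\Phi_\gamma(w)}|\le\MM_G\big(|\chi(2iy)|\big)\qquad\text{if }|\im z|,|\im w|\le y.
\end{equation}
Here $|\chi(2iy)|$ is $4y^2$ or $\cosh2y$. Every point is the start of a geodesic, so the case $z=0$ bounds the function $G\circ D$ of Lemma~\ref{lem:cont}.

\subsection{Kernels on metric spaces: Proof of Theorems~\ref{thm:gauss} and~\ref{thm:entire}}

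\begin{proof}[Proof of Theorem~\ref{thm:entire}]
First let $X$ be geodesic, with at least two points. Normalize so that $\psi(0)=m=1$. Then $\psi(z)=G(z^2)$ with $G'(0)=-\frac12$, and all directions are unit vectors. By~\eqref{eq:growth} and~\eqref{eq:polya} with $B(R)=4R^2$, every function $D$ in Lemma~\ref{lem:cont} is a polynomial of degree at most $2$.

Let $\sigma,\gamma$ be geodesics starting at $p$, and put $Q(s,t)=d(\sigma(s),\gamma(t))^2$. This is a polynomial of degree at most $2$ in each variable separately, so by Lagrange interpolation it is a polynomial in $(s,t)$. By the identity theorem,
\begin{equation}\label{eq:GQ}
G(Q(z,w))=\ip{\Phi_\sigma(z)}{\Phi_\gamma(w)}\qquad\text{on }\C^2.
\end{equation}
For $a,b\in[0,1]$, apply~\eqref{eq:growth} and~\eqref{eq:polya} to $z\mapsto Q(az,bz)$. Its degree is at most $2$ for all such $a,b$, so $Q$ has \emph{total} degree at most $2$. We know that $Q(s,0)=s^2$ and $Q(0,t)=t^2$. The mixed derivative of~\eqref{eq:GQ} at the origin determines the remaining coefficient, and we obtain
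\begin{equation}\label{eq:euclid}
d(\sigma(s),\gamma(t))^2=s^2+t^2-2st\ip{u_\sigma}{u_\gamma}=\|su_\sigma-tu_\gamma\|^2.
\end{equation}
Fix $p$, and choose a geodesic $\gamma_x$ from $p$ to each $x\ne p$. By~\eqref{eq:euclid}, the map defined by $p\mapsto0$ and $x\mapsto d(p,x)u_{\gamma_x}$ is an isometric embedding into $H$. Geodesics of $H$ are line segments, so the image is convex.

Now let $X$ be a length space. Fix a non-principal ultrafilter $\omega$ on $\mathbb N$. Let $X^\omega$ be the space of bounded sequences in $X$ with distance $\lim_\omega d(x_j,y_j)$, where sequences at distance zero are identified. It contains $X$ isometrically. Its Gram matrices are limits of Gram matrices of $X$, so $\psi(d)$ is PD on it. Given distinct points $x=(x_j)$ and $y=(y_j)$, join $x_j$ to $y_j$ by a $(d(x_j,y_j)+1/j)$-Lipschitz path on $[0,1]$. Together these form a $d(x,y)$-Lipschitz path from $x$ to $y$, which is a geodesic after rescaling the parameter. So $X^\omega$ is geodesic, and the first part applies to it.
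\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Theorem~\ref{thm:entire} with $\psi(r)=e^{-\lambda r^2}$ shows that i) implies iii). Every Gaussian kernel on a Hilbert space is PD~\cite{schoenberg}, so iii) implies ii). Clearly ii) implies i).
\end{proof}

\subsection{Kernels on Riemannian manifolds: Proof of Theorem~\ref{thm:riem}}

We begin with the periodic counterpart of~\eqref{eq:euclid}, which needs no manifold structure.

\begin{lem}\label{lem:cos}
Let $\psi$ be an entire profile with least positive period $2\pi$, and let $\psi(d)$ be PD on a geodesic space. For any geodesics $\sigma,\gamma$ with the same starting point, there are $A,\kappa\in\R$ such that
\begin{equation}\label{eq:cos}
\cos d(\sigma(s),\gamma(t))=\cos s\cos t+A\sin s\sin t+\kappa(1-\cos s)(1-\cos t).
\end{equation}
\end{lem}

\begin{proof}
Each function $D$ in Lemma~\ref{lem:cont} is $2\pi$-periodic, and $\MM_D(R)=O(e^{4R})$ by~\eqref{eq:growth} and~\eqref{eq:polya}. Shifting the contour in the integrals for its Fourier coefficients shows that $D$ is a trigonometric polynomial of degree at most $4$. By interpolation, the left side of~\eqref{eq:cos} is a real trigonometric polynomial $Q(s,t)=\sum c_{jl}e^{i(js+lt)}$. Again~\eqref{eq:GQ} holds.

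Fix $a,b\in\R$ and a sign, and suppose that $T(z)=Q(a+z,b\pm z)$ has degree $N\ge1$. As $T$ is real on $\R$, the coefficients of $e^{iNz}$ and $e^{-iNz}$ are both nonzero. Hence $T$ maps $\C$ onto $\C$, and $e^{N|\im z|}\le C(1+|T(z)|)$ for some $C$. Every $\zeta$ with $|\zeta|=R\ge1$ is thus a value $T(z)$ with $\cosh(2\im z)\le C'R^{2/N}$. By~\eqref{eq:GQ} and~\eqref{eq:growth},
\[
\MM_G(R)\le\MM_G(C'R^{2/N})\qquad(R\ge1),
\]
which forces $N\le2$. So for $|\nu|>2$ we have $\sum_{j\pm l=\nu}c_{jl}e^{i(ja+lb)}=0$ for all real $a,b$. It follows that $c_{jl}=0$ whenever $|j|+|l|>2$.

The identities $Q(s,0)=\cos s$ and $Q(0,t)=\cos t$ now give $c_{\pm2,0}=c_{0,\pm2}=0$. Therefore $Q-\cos s\cos t$ has degree at most $1$ in each variable and vanishes on both axes. It is thus a linear combination of
\[
\sin s\sin t,\qquad\sin s\,(1-\cos t),\qquad(1-\cos s)\sin t,\qquad(1-\cos s)(1-\cos t).
\]
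Differentiate~\eqref{eq:GQ} in the first variable at $0$ and use~\eqref{eq:var}. With $A=\ip{u_\sigma}{u_\gamma}/m$, this gives
\[
G'(\cos t)\,Q_s(0,t)=-A\psi'(t)=A\,G'(\cos t)\sin t.
\]
Hence $Q_s(0,t)=A\sin t$, and the second product does not occur. By symmetry, neither does the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riem}]
In the periodic case, scale the metric so that the least positive period is $2\pi$.

\emph{i)} Let $p\in U$. A sufficiently small ball around $p$ lies in $U$ and is strongly convex, so it is a geodesic space under $d$. We apply the preceding results to this ball. For unit vectors $u,v\in T_pM$, put $\gamma(t)=\exp_p(tu)$ and $\sigma(s)=\exp_p(sv)$.

Suppose $\psi$ is not periodic. If $u,v$ are orthonormal and span a plane of sectional curvature $K$, we have the standard expansion $d(\sigma(t),\gamma(t))^2=2t^2-\frac K3t^4+O(t^5)$. By~\eqref{eq:euclid} the left side is a multiple of $t^2$, so $K=0$.

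Suppose $\psi$ is periodic. By Lemma~\ref{lem:cont}, the left side of~\eqref{eq:cos} is analytic in each variable separately for small $s,t$ of either sign. Continuing first in $s$ and then in $t$, we see that~\eqref{eq:cos} holds for all small $s,t$. Its right side is invariant under $(s,t)\mapsto(-s,-t)$. So the geodesic reflection at $p$ is an isometry near $p$. Thus $U$ is locally symmetric, and its curvature tensor $\mathrm{Rm}$ is parallel.

Now let $v\perp u$ be a unit eigenvector of $\mathrm{Rm}(\cdot,u)u$, with eigenvalue $K$. The Jacobi field along $\gamma$ that equals $v$ at $0$ and vanishes at a small time $t>0$ is a scalar function times the parallel transport of $v$. By the variation formulas, $s\mapsto d(\sigma(s),\gamma(t))$ has first derivative $0$ at $s=0$, and second derivative
\[
\sqrt K\cot(\sqrt K\,t)=\frac1t-\frac K3t-\frac{K^2}{45}t^3+O(t^5).
\]
For $K\le0$ the left side is defined by its series. Differentiating~\eqref{eq:cos} twice in $s$ at $0$ gives
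\[
\sqrt K\cot(\sqrt K\,t)=\cot t-\kappa\tan(t/2).
\]
The coefficients of $t$ and $t^3$ yield $(K-1)/3=\kappa/2$ and $(K^2-1)/45=\kappa/24$. So $K^2-1=\frac54(K-1)$, that is, $K\in\{\frac14,1\}$. All sectional curvatures on $U$ therefore lie in $[\frac14,1]$.

By Cartan's theory~\cite{helgason}, a locally symmetric space is locally isometric to a simply connected symmetric space, and is covered by that space if it is complete. A symmetric space of positive sectional curvature is compact and of rank one. This proves i).

\emph{ii)} If $\psi$ is not periodic, $M$ has zero curvature by i) and is contractible by Theorem~\ref{thm:entire}. Being complete, it is isometric to $\R^n$.

If $\psi$ is periodic, the universal cover $\widetilde M$ is a compact rank one symmetric space with curvature at least $\frac14$. We are done if $M=\widetilde M$, so let $\tau$ be a nontrivial deck transformation. For any unit speed Riemannian geodesic $\gamma\colon\R\to M$, Lemma~\ref{lem:cont} applied to short subarcs shows that $\cos d(\gamma(0),\gamma(t))$ is analytic on $\R$. It equals $\cos t$ near $0$, and hence everywhere. The length of every geodesic loop is therefore a multiple of $2\pi$, and $\tau$ moves every point by at least $2\pi$.

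By the theorems of Myers and Toponogov~\cite{cheeger}, a complete manifold with sectional curvature at least $\frac14$ has diameter at most $2\pi$, with equality only for the round sphere of radius $2$. So $\widetilde M$ is that sphere, $\tau$ is the antipodal map, and $M$ is a real projective space.

\emph{iii)} On $\R^n$ take a Gaussian. On the unit sphere, $\cos d(x,y)$ is the inner product of $x$ and $y$. On a projective space scaled to diameter $\pi/2$, including the Cayley plane, $\cos^2d(x,y)$ is the trace inner product of the rank one Hermitian projections that represent $x$ and $y$.
\end{proof}

\subsection{The case $q<2$}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
As noted after the statement, only $1<q<2$ needs proof. Define functions on $\R^3$ by
\[
W_0(x)=e^{-|x|^q},\qquad W_a(x)=e^{-|x|^q}\,\frac{\sinh(a|x|)}{a|x|}\quad(0<a\le1).
\]
We first show that the Fourier transform $\widehat W_a$ is positive for small $a$. Up to a constant, $\widehat W_0$ is the isotropic $q$-stable density. It is continuous and strictly positive, and $|\xi|^{3+q}\widehat W_0(\xi)$ has a finite positive limit at infinity~\cite[Theorem~2.1]{bg}. Hence $\widehat W_0(\xi)\ge c(1+|\xi|)^{-3-q}$ for some $c>0$.

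Write $W_a=W_0+a^2V_a$, where
\[
V_a=W_0\,b_a,\qquad b_a(x)=\sum_{j\ge1}\frac{a^{2j-2}|x|^{2j}}{(2j+1)!}.
\]
All the following bounds are uniform in $a$. The function $b_a$ is smooth and is $O(|x|^2)$ at the origin, and each of its derivatives is $O(e^{|x|})$. Since $q>1$, the derivatives of $V_a$ decay rapidly at infinity. Near the origin, the derivatives of order $j$ of $V_a-b_a=(W_0-1)b_a$ are $O(|x|^{q+2-j})$. These are integrable for $j\le5$. For $j\le4$ they are $o(|x|^{-2})$, so integration by parts produces no boundary term at $0$. Thus the weak derivatives of $V_a$ up to order $5$ are bounded in $L^1(\R^3)$, and $|\widehat V_a(\xi)|\le C(1+|\xi|)^{-5}$. As $3+q<5$, the function $\widehat W_a$ is positive and integrable whenever $a^2<c/C$.

For such $a$, radial Fourier inversion gives a finite positive measure $\nu$ on $(0,\infty)$ with $W_a(x)=\int\frac{\sin(\xi|x|)}{\xi|x|}\,d\nu(\xi)$. Put $|x|=r/a$ and $\lambda=a^{-q}$. Then
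\[
e^{-\lambda r^q}=\int\frac{\sin(\xi r/a)}{(\xi/a)\sinh r}\,d\nu(\xi).
\]
For every $\theta>0$, the spherical function $\sin(\theta r)/(\theta\sinh r)$ defines a PD kernel on $\mathbb H^3$; see~\cite[Secs.~3 and~4.2]{symmetric}. So $e^{-\lambda d^q}$ is a positive mixture of PD kernels.
\end{proof}

\begin{rem}
For $q>2$, no bandwidth works on any space containing a geodesic. The reason is classical: three points spaced $t$ apart along it, with weights $1,-2,1$, give the quadratic form $\lambda(8-2^{q+1})t^q+o(t^q)$, which is negative for small $t$.
\end{rem}

\section{Implications for popular manifolds and related work}\label{sec:related}

Theorem~\ref{thm:riem} applies to the hyperbolic plane, and thus to univariate normal distributions with the Fisher metric. It also applies to positive definite matrices of every size $n\ge2$ with the affine-invariant metric, and to every Grassmann or Stiefel manifold of dimension at least two with its standard metric. On these spaces no Gaussian kernel, and no finite mixture of Gaussian kernels, is PD on any nonempty open set. Theorem~\ref{thm:gauss} further excludes every closed manifold of positive dimension. It covers singular and infinite-dimensional geodesic spaces too, where a single non-Euclidean triangle rules out all bandwidths.

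The hypotheses of Theorem~\ref{thm:entire} cannot be dropped. The sphere shows this for non-periodicity, and the following examples deal with the others.

\begin{ex}
On any finite metric space, the Gaussian Gram matrix tends to the identity as $\lambda\to\infty$, so it is eventually PD. The length space assumption is therefore needed.
\end{ex}

\begin{ex}
The kernel $1/\cosh d$ is PD on $\mathbb H^2$~\cite{symmetric}. Its profile is even, meromorphic and analytic on $\R$, but not entire. The kernel $e^{-d}$ is also PD there~\cite{faraut}. Its profile is an entire function, but not an even one.
\end{ex}

\subsection{Relation to previous work}

\textbf{All bandwidths.} The results of~\cite{flh}, like the related criterion of Jayasumana et al.~\cite{jaya}, rest on Schoenberg's theorem~\cite{schoenberg}. That theorem produces a Hilbert space embedding by letting $\lambda\to0$, a step that is unavailable for a fixed kernel. The equivalence of ii) and iii) in Theorem~\ref{thm:gauss} belongs to these works. The new implication is from i) to iii).

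\textbf{One bandwidth.} Da Costa, Mostajeran and Ortega~\cite{circle} exclude every $\lambda$ on the circle, a fact that also follows from~\cite{gneiting}. They deduce the same for spaces containing an isometric circle. S.~Li~\cite{sli} extends this to closed manifolds that are not simply connected. The closest earlier result is that of Da Costa, Mostajeran, Ortega and Said~\cite{symmetric}. They exclude every $\lambda$ on compact symmetric spaces and on symmetric spaces containing $\mathbb H^3$, and give numerical evidence for $\mathbb H^2$. These arguments require a closed geodesic or a transitive isometry group.

Z.~Li~\cite{zli} uses the spherical functions of $\mathbb H^3$ to show that Mat\'ern kernels on $2\times2$ positive definite matrices are PD at short length scales. The proof of Theorem~\ref{thm:q} uses the same reduction to spherical functions as~\cite{symmetric,zli}, with a perturbation estimate in place of an explicit transform.

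\textbf{Screw lines.} The curves $\Phi_\gamma$ are screw lines in the sense of von Neumann and Schoenberg~\cite{vns}. Smooth immersions that send all geodesics to congruent screw lines are called helical~\cite{besse,sakamoto}. They are central to Szab\'o's proof of the Lichnerowicz conjecture for compact simply connected harmonic manifolds~\cite{szabo}, which also passes from a radial function to a cosine. The $\frac14$-pinching in our proof has a precedent in the classification of immersions with planar geodesics~\cite{planar}.

Helical immersions are closely tied to Blaschke manifolds~\cite{sakamoto}, and a proof of the Blaschke conjecture has recently been announced~\cite{blaschke}. This may give another route to the compact case of Theorem~\ref{thm:riem}~ii). Our argument does not use it. What lets us work locally, and without a manifold, is the joint continuation of $\psi(d)$ and $\psi'(d)^2$ in Lemmas~\ref{lem:var} and~\ref{lem:cont}.

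\section{Finite samples}\label{sec:samples}

Feragen and Hauberg~\cite{open} observed that Gram matrices of finite data sets are often PD over a range of bandwidths, and asked how likely this is for a random sample. Our results show that on any bounded range of $\lambda$, the probability for the Gaussian kernel decays exponentially in the sample size.

\begin{cor}\label{cor:sample}
Let $X$ be a length space that does not embed isometrically in a Hilbert space. Draw $x_1,x_2,\dots$ independently from a Borel probability measure $\mu$ that gives every open ball positive mass. For each $\Lambda>0$ there are $C,c>0$ such that, for all $N$,
\[
\Pr\Big[\big(e^{-\lambda d(x_i,x_j)^2}\big)_{i,j\le N}\text{ is positive semidefinite for some }\lambda\in(0,\Lambda]\Big]\le Ce^{-cN}.
\]
\end{cor}

\begin{proof}
We claim that each $\lambda_0\in[0,\Lambda]$ has a neighborhood $I$, finitely many open balls $B_i$ and weights $c_i$ such that
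\[
\sum_{i,j}c_ic_je^{-\lambda d(y_i,y_j)^2}<0\qquad\text{for all positive }\lambda\in I\text{ and all }y_i\in B_i.
\]
For $\lambda_0>0$ this follows from Theorem~\ref{thm:entire} and continuity. For $\lambda_0=0$ we use Schoenberg's criterion~\cite{schoenberg}: since $X$ does not embed, there are points $y_i$ and weights with $\sum c_i=0$ and $\sum c_ic_jd(y_i,y_j)^2>0$. The sum in the claim then equals $-\lambda\sum c_ic_j(1-e^{-\lambda d(y_i,y_j)^2})/\lambda$. The claim follows because $(1-e^{-\lambda r^2})/\lambda$ extends continuously to $\lambda=0$ with value $r^2$.

Finitely many of the neighborhoods $I$ cover $[0,\Lambda]$. A sample that meets all the associated balls has an indefinite Gram matrix for every $\lambda\in(0,\Lambda]$. The probability of missing one of these balls is at most the finite sum $\sum_B(1-\mu(B))^N$.
\end{proof}

\section{Discussion and outlook}\label{sec:discussion}

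On a geodesic space, the set of $\lambda$ for which the Gaussian kernel is PD is either empty or all of $(0,\infty)$, and the second case occurs exactly for convex subsets of Hilbert spaces. More generally, on a curved geodesic space no PD kernel has an entire profile that decays at infinity. A radial kernel for such data should therefore have a profile with a singularity, either at the origin, like $e^{-\lambda|r|^q}$ with $q<2$, or elsewhere in the complex plane, like $1/\cosh r$.

Two questions remain open. First, periodic profiles are classified here only on manifolds. Lemma~\ref{lem:cos} suggests that a geodesic space with such a kernel is an interval or a convex subset of a sphere or projective space, possibly of infinite dimension, but we have not proved this. Second, the constants in Corollary~\ref{cor:sample} come from a compactness argument. Explicit bounds in terms of curvature and bandwidth would say how large a data set must be before the failure becomes visible.

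\end{document}
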